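# Causal ordering for infinite sets of equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal ordering derives causal relations and conditional independences from a finite set of equations by matching equations to variables, and the choice of matching is immaterial. Time series and lattice models have infinitely many equations, and there different matchings give different causal orderings. Is one of them right? For smooth well-posed systems we prove that the answer is yes whenever the bipartite graph grows subquadratically, which covers nonlinear, nonstationary time series. It is also yes for all translation-invariant systems on $\mathbb Z^d$, where the ordering can be computed from winding numbers by linear programming. In general the answer is no. We construct a well-posed linear system, with at most three variables per equation, in which every perfect matching rules out a causal effect that is present.

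## 1 Introduction

Simon (1953) showed that the pattern in which variables occur in a set of equations determines an order of causation. Blom, van Diepen and Mooij (2021) proved that this order yields conditional independences and predicts which variables an intervention leaves unchanged. Their efficient algorithm, which follows Nayak (1995), orients the bipartite graph of the equations along a perfect matching. Any perfect matching will do, because the output is always the same.

This last fact rests on counting, and it fails for infinitely many equations. In $x_{t+1}-\alpha x_t=u_t$, $t\in\mathbb Z$, we may match every equation to its later variable or every equation to its earlier one. For bounded solutions the first choice is right if $|\alpha|<1$ and the second if $|\alpha|>1$. We ask whether a right matching always exists, and what selects it. The following example shows that more than the direction of time is at stake.

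**Example 1.** Consider a stylized perfect-foresight version of Leeper's (1991) model of inflation $p_t$ and public debt $b_t$. For $t=0,1,\dots$, with $b_{-1}=0$ and $\alpha,\gamma>0$,
$$f_t:\ p_{t+1}-\alpha p_t=u_t,\qquad h_t:\ b_t-\gamma b_{t-1}+p_t=u'_t .$$
All sequences are required to be bounded.

*Graphical representations.* Every nonempty finite set of equations involves more variables than it has equations, so Simon's algorithm cannot start. There are perfect matchings, however. One is $M_1=\{f_t-p_t,\ h_t-b_t\}$, which gives an acyclic ordering. Another is $M_2=\{f_t-p_{t+1},\ h_0-p_0,\ h_{t+1}-b_t\}$, which gives a single cluster.

*Interventions.* If $\gamma<1<\alpha$, then $p_t=-\sum_{j\ge0}\alpha^{-j-1}u_{t+j}$. The fiscal shocks $u'$ do not affect inflation, as $M_1$ predicts. If $\alpha<1<\gamma$, the solution is again unique, but for $u=0$ it has $p_0=(1-\alpha/\gamma)\sum_t\gamma^{-t}u'_t$. Now every fiscal shock affects inflation, and $M_1$ is wrong.

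### 1.1 Infinite systems of constraints

Throughout, $\mathcal B=\langle V,F,E\rangle$ is a countable bipartite graph with finite degrees. We write $V(f)$ for the variables adjacent to the equation $f$, and $V(S)=\bigcup_{f\in S}V(f)$.

**Definition 1.** A *system* on $\mathcal B$ consists of equations $\phi_f(x_{V(f)})=u_f$, $f\in F$, in real endogenous variables $x_v$ and real exogenous variables $u_f$. It is *well-posed* if $\Phi=(\phi_f)_{f\in F}$ is a $C^1$-diffeomorphism from $\ell^\infty(V)$ onto $\ell^\infty(F)$.

Thus every bounded input has exactly one bounded solution, which depends differentiably on the input. We assume no contraction property, and no equation has a designated left-hand variable.

A *matrix on $\mathcal B$* is a real $F\times V$ matrix $J$ that vanishes outside $E$ and has finite norm $\|J\|=\sup_f\sum_v|J_{fv}|$. Invertibility always refers to $\ell^\infty$. We identify $J$ with the linear system $Jx=u$. The Jacobians $D\Phi(x)$ of a well-posed system are invertible matrices on $\mathcal B$.

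### 1.2 Related work and contributions

Independence of the matching goes back to Dulmage and Mendelsohn (1958). It also underlies the bipartite graphical causal models of Mooij (2026). Dynamic versions of causal ordering take the forward direction of time as given (Iwasaki and Simon, 1994), and the structural analysis of Pryce (2001) selects a matching of maximal total order. A Markov property for stochastic difference equations with a given orientation is due to Hochsprung, Runge and Gerhardus (2024).

The closest results concern linear equations. Root counts and winding numbers decide the solvability of rational expectations models (Blanchard and Kahn, 1980; Onatski, 2006). De Boor (1980) asked which diagonal of a bi-infinite band matrix is the main one; see also Lindner and Strang (2013). For a *single linear* translation-invariant equation, the geometry in Section 4 is essentially the theory of amoebas of Forsberg, Passare and Tsikh (2000). Kenyon, Okounkov and Sheffield (2006) connect that geometry to matchings of planar periodic graphs. Other borrowed tools are credited where they are used.

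To our knowledge, the existence of a causally correct matching has not been studied. Our contributions are two existence theorems for nonlinear systems (Theorems 6 and 8), an algorithm that computes the ordering on lattices, and a counterexample to existence in general (Theorem 7). All proofs are in Appendix A.

## 2 Causal ordering

### 2.1 Sound and exact matchings

The matching algorithm of Blom et al. (2021) carries over to infinite graphs in the following form.

**Definition 2.** For a perfect matching $M$, let $\mathcal G(\mathcal B,M)$ have an arrow $v\to f$ for every edge of $\mathcal B$, and also an arrow $f\to v$ for every edge of $M$. Write $a\leadsto b$ if there is a directed path, possibly of length zero, from $a$ to $b$. The *clusters* are the strongly connected components. A set $Z\subseteq V\cup F$ is *ancestral* if $a\leadsto b$ and $b\in Z$ imply $a\in Z$.

For a union of clusters $D$, put $\mathrm{pa}(D)=V(D\cap F)\setminus D$. In the *Markov ordering graph*, each variable of a cluster $C$ has as parents $\mathrm{pa}(C)$ and the exogenous variables of the equations in $C$.

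Simon's self-contained sets are meant to be the subsystems that can be solved on their own. Since counting is unavailable, we use that property as the definition.

**Definition 3.** A set $Z\subseteq V\cup F$ is *closed* if $V(Z\cap F)\subseteq Z$. A closed set is *autonomous* if, for every bounded input, its equations have exactly one bounded solution for its variables. A perfect matching is *sound* if every ancestral set is autonomous. It is *exact* if the ancestral sets are precisely the autonomous sets.

The ancestral sets determine $\leadsto$. Hence all exact matchings give the same causal ordering, and every sound matching has at least the ancestral relations of an exact one. In a finite well-posed system every perfect matching is exact.

### 2.2 Linearization

The graph alone does not determine the autonomous sets, but the graph and a single Jacobian do.

**Proposition 4.**

1. The autonomous sets are constant along any norm-continuous path of invertible matrices on $\mathcal B$.
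2. A well-posed system $\Phi$ has the same autonomous sets as $D\Phi(x)$, for every $x$.
3. Every perfect matching is exact for some invertible matrix that is nonzero on every edge.

In particular, a gradual change of mechanisms cannot alter the causal ordering unless well-posedness is lost on the way.

### 2.3 Interventions and the Markov property

Sound matchings support the conclusions of the finite theory. Exact matchings also predict the generic effects.

**Proposition 5.** Let $M$ be sound for a well-posed system $\Phi$.

1. Replace some equations by arbitrary others. Every bounded solution of the new system agrees with the old solution on the non-descendants of the replaced equations. A perfect intervention that sets a cluster to bounded values has a unique bounded solution.
2. Let the exogenous variables $U_f$ be independent and uniformly bounded, and let $X=\Phi^{-1}(U)$. Let $A_0,A_1,A_2\subseteq V$ be disjoint, with $A_0$ finite. If $A_0$ d-separates $A_1$ and $A_2$ in the Markov ordering graph, then $X_{A_1}\perp\!\!\!\perp X_{A_2}\mid X_{A_0}$.
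3. Suppose $M$ is exact. For a dense $G_\delta$ set of matrices $J$ in a neighbourhood of $D\Phi(x)$, we have $(J^{-1})_{vf}\ne0$ if and only if $f\leadsto v$.

## 3 Existence of exact matchings

### 3.1 Graphs of subquadratic growth

We say that $\mathcal B$ has *subquadratic growth* if, for every finite set $X$ of vertices,
$$\liminf_{L\to\infty}\ L^{-2}\,\bigl|\{a:\mathrm{dist}(a,X)\le L\}\bigr|=0 .$$

**Theorem 6.** Every well-posed system on a graph of subquadratic growth has an exact perfect matching.

A time series with bounded leads and lags, and boundedly many variables and equations per period, has linear growth. Theorem 6 applies to it even if the equations and the graph change arbitrarily over time.

**Example 2.** In Example 1 with $\gamma<1<\alpha$, the coefficients outside $M_1$ can be scaled to zero without losing invertibility. So $M_1$ is exact by Proposition 4. For $\alpha<1<\gamma$, a nonempty autonomous set contains some $p_t$, which depends on all fiscal shocks. The set then contains all $h_t$, hence all variables, and hence all equations. So $M_2$ is exact.

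### 3.2 A system without a sound matching

Let $\sigma$ range over the finite words in $\{0,1\}$, and consider the equations
$$
\begin{aligned}
f_\sigma:&\quad x_\sigma+\tfrac12y_{\sigma0}-i_\sigma=u_{f_\sigma},\\
g_\sigma:&\quad y_\sigma-x_\sigma-z_\sigma=u_{g_\sigma},\\
h_\sigma:&\quad y_\sigma-2y_{\sigma1}=u_{h_\sigma}.
\end{aligned}\tag{1}
$$
Here $i_\sigma$ is an abbreviation, with $i_\emptyset=0$, $i_{\sigma0}=2z_\sigma$ and $i_{\sigma1}=\frac12x_\sigma$. The bipartite graph has maximum degree three and grows exponentially.

**Theorem 7.** System (1) is well-posed, and no perfect matching is sound for it. That is, for every perfect matching there are $f$ and $v$ such that $u_f$ affects $x_v$ although there is no directed path from $f$ to $v$.

Perfect matchings do exist here, for example $\{f_\sigma-x_\sigma,\ g_\sigma-z_\sigma,\ h_\sigma-y_\sigma\}$.

## 4 Translation-invariant systems

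### 4.1 Flux and winding vectors

Let $\mathcal B_0=\langle V_0,F_0,E_0\rangle$ be a finite bipartite multigraph with edge labels $k_e\in\mathbb Z^d$. Its *lift* $\mathcal B$ has vertex set $(V_0\cup F_0)\times\mathbb Z^d$. Each edge $e$ between $f$ and $v$ gives the edges $(f,t)-(v,t+k_e)$, and parallel edges have distinct labels. A system on $\mathcal B$ is *translation invariant* if $\Phi$ commutes with translations.

The Jacobian $J=D\Phi(0)$ of such a system has one coefficient $J_e$ for each $e\in E_0$. Define
$$\hat J(z)_{fv}=\sum_{e\text{ joins }f,v}J_e\,z^{k_e},\qquad P(z)=\det\hat J(z).$$
If the system is well-posed, $P$ has no zero on the torus $\mathbb T^d=\{z:|z_1|=\dots=|z_d|=1\}$. Its *winding vector* $\nu\in\mathbb Z^d$ lists the winding numbers of $P$ along the $d$ coordinate circles.

A *fractional perfect matching* is a nonnegative edge weighting $\mu$ with sum one at every vertex. The *flux* of an edge weighting $\mu$ is $\sum_e\mu_ek_e$.

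### 4.2 Causal ordering via winding vectors

**Algorithm 1.** Start with $E^*=E_0$. Repeat the following round until it deletes nothing.

1. For each connected component $H$ of $\langle V_0,F_0,E^*\rangle$, form the determinant $P_H$ using only the edges of $H$. Compute its winding vector $\nu_H$.
2. Delete from $E^*$ each edge of $H$ that has weight zero in all fractional perfect matchings of $H$ with flux $\nu_H$.

Return the connected components of the lift of $E^*$.

Each deletion test is a linear program. The equations enter only through the integer vectors $\nu_H$. For $d=0$ the algorithm keeps the edges that lie in some perfect matching, and so returns Simon's clusters.

**Theorem 8.** Every well-posed translation-invariant system has an exact perfect matching that is invariant under a finite-index subgroup of $\mathbb Z^d$. Its clusters are the components returned by Algorithm 1.

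For stationary time series this leaves three possibilities.

**Corollary 9.** Let $d=1$. Suppose that $\mathcal B_0$ is connected and that each of its edges lies in a perfect matching. Let $k_-$ and $k_+$ be the least and greatest flux of a perfect matching. Then $k_-\le\nu\le k_+$, and the exact ordering is as follows.

1. If $\nu=k_+$, the clusters are finite. After a constant offset is added to the time index of each vertex of $\mathcal B_0$, time is constant on clusters and strictly increases along every arrow between clusters.
2. If $\nu=k_-$, the same holds with time reversed.
3. Otherwise, each connected component of $\mathcal B$ is a single cluster.

**Example 3.** Consider one equation $\phi(x_{t+k}:k\in A)=u_t$, with $A\subset\mathbb Z^d$ finite. Algorithm 1 keeps the points of $A$ on the smallest face of $\mathrm{conv}(A)$ that contains $\nu$. For $A=\{(0,0),(1,0),(0,1)\}$, the only lattice points of the triangle are its vertices. Every well-posed system of this shape, however nonlinear, is therefore acyclic and has one of three orientations.

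**Example 4.** Let $t$ range over $\mathbb Z$ in Example 1. Then $P(z)=(z-\alpha)(1-\gamma/z)$, and $\nu=0$ in both regimes. The first round deletes only the edge $h_t-p_t$. The second round treats the two factors separately and distinguishes the regimes. So the total winding vector does not always suffice.

## 5 Conclusion and future work

For time series and translation-invariant lattice models, causal ordering by a perfect matching remains correct once the matching is chosen to fit the equations. On lattices, finitely many integers determine the ordering. On general graphs there may be no correct matching.

We do not know where between quadratic and exponential growth existence first fails. In particular, systems on $\mathbb Z^2$ without translation invariance remain open. We have also treated only bounded exogenous variables.

The restriction to scalar variables cannot simply be dropped. If the two regimes of $x_{t+1}-\alpha x_t=u_t$ are combined into one vector equation, effects travel both ways in time, and neither perfect matching is sound.

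## Appendix A. Proofs

We write $K=J^{-1}$, and $J[S,T]$ for the submatrix with rows $S$ and columns $T$. The operator $J$ is the adjoint of its transpose on $\ell^1$. If $J$ is invertible, so is that transpose, and hence $K$ is given by a matrix with uniformly summable rows.

A matrix *respects* $Z$ if every entry with row index in $Z$ and column index outside $Z$ vanishes. Matrices on $\mathcal B$ respect all closed sets.

### A.1 Linearization

**Proof of Proposition 4.** Let $Z=S\cup T$ be closed, with $S\subseteq F$ and $T\subseteq V$. From $JK=I$ and $J[S,T^c]=0$ we obtain
$$J[S,T]\,K[T,S]=I,\qquad J[S,T]\,K[T,S^c]=0 .$$
So $J[S,T]$ is surjective, and
$$Q=I-K[T,S]\,J[S,T]=K[T,S^c]\,J[S^c,T]$$
is an idempotent with range $\ker J[S,T]$. These identities give
$$Z\text{ is autonomous for }J\iff Q=0\iff K\text{ respects }Z. \tag{2}$$
The operator $Q$ depends continuously on $J$, and a nonzero idempotent has norm at least one. This proves (1).

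Every bounded solution of the equations in $Z$ extends by zeros to a solution of the whole system, for suitable $u_{S^c}$. So $Z$ is autonomous for $\Phi$ exactly when $\Phi^{-1}(u)_T$ does not depend on $u_{S^c}$. This holds exactly when $D\Phi(x)^{-1}$ respects $Z$ for all $x$. By (1), it suffices to check one $x$. This proves (2).

For (3), put ones on $M$, and put nonzero numbers with absolute row sums at most $\frac12$ on the other edges. Scaling the latter to zero gives a path of invertible matrices. At its end, the autonomous sets are the closed sets that contain the partner of each of their variables. These are the ancestral sets. ∎

### A.2 Interventions and the Markov property

**Lemma 10.** Let $M$ be sound and let $D$ be a union of clusters. Suppose that either (a) every directed path between vertices of $D$ stays in $D$, or (b) $\mathrm{pa}(D)$ is finite. Then, for all bounded $x_{\mathrm{pa}(D)}$ and $u_{D\cap F}$, the equations in $D$ have a unique bounded solution. This solution is a measurable function of those values.

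**Proof.** In case (a), the set $Z_2$ of ancestors of $D$ and the set $Z_1=Z_2\setminus D$ are both ancestral, hence autonomous. Extend $x_{\mathrm{pa}(D)}$ by zeros to the variables of $Z_1$, and choose the exogenous variables of $Z_1$ so that its equations hold. These equations then force the chosen values. So the solutions of $D$ correspond to the solutions of $Z_2$, of which there is exactly one.

In case (b), for $I\subseteq\mathrm{pa}(D)$ let $D_I$ consist of the vertices of $D$ whose set of ancestors in $\mathrm{pa}(D)$ is $I$. Suppose a directed path between vertices of $D_I$ left $D$. It would re-enter through some $v\in I$. Then $v$ would be both an ancestor and a descendant of the starting vertex, contradicting $v\notin D$. Hence each $D_I$ satisfies (a). Its parents lie in $\mathrm{pa}(D)$ or in sets $D_{I'}$ with $I'\subsetneq I$, so the finitely many pieces can be solved in turn.

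The solution map has a $\sigma$-compact graph in the product topology, so it is Borel. ∎

**Proof of Proposition 5.** (1) The non-descendants form an ancestral set whose equations are unchanged, and this set is autonomous. For a perfect intervention on a cluster, apply Lemma 10(a) to the descendants outside that cluster.

(2) By Lauritzen et al. (1990), $A_0$ separates $A_1$ from $A_2$ in the moral graph of the ancestors of $A_0\cup A_1\cup A_2$. Their finite result applies because a connecting path would be witnessed in a finite subgraph.

Consider the clusters that contain such an ancestor. Put a cluster on side 1 if its exogenous variables are connected to $A_1$ in the moral graph with $A_0$ removed, and on side 2 otherwise. Clusters meeting $A_i$ lie on side $i$, for $i=1,2$. A parent $v\notin A_0$ of a cluster is adjacent to the exogenous variables of both that cluster and its own, so these two clusters lie on the same side.

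Let $U^i$ collect the exogenous variables on side $i$. For a cluster $C$ on side $i$, let $D$ be the union of $C$ and its ancestor clusters on that side. Then $\mathrm{pa}(D)\subseteq A_0$. By Lemma 10(b), the variables of $C$ are functions of $U^i$ and of the variables in $A_0$ that strictly precede $C$.

Now condition on the variables of $A_0$ one at a time, in causal order. Each is a function of the earlier ones and of just one of $U^1,U^2$, so each step preserves the conditional independence of $U^1$ and $U^2$. Since $X_{A_i}$ is a function of $(U^i,X_{A_0})$, the claim follows.

(3) Take an open ball of invertible matrices around $D\Phi(x)$. By Proposition 4, $M$ is exact for all of them. So $K_{vf}=0$ throughout the ball unless $f\leadsto v$.

The entries of $K$ are analytic on the ball. Fix $v$, and put $S=\{f:K_{vf}\not\equiv0\}$. If $f\in S$, $w\in V(f)$ and $K_{wf'}\not\equiv0$, then
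$$\partial K_{vf'}/\partial J_{fw}=-K_{vf}K_{wf'}\not\equiv0,$$
so $f'\in S$. By (2), the set $S\cup V(S)\cup\{v\}$ is autonomous. It is therefore ancestral and contains every $f\leadsto v$. For each such $f$ the zero set of $K_{vf}$ is closed and nowhere dense. Baire's theorem finishes the proof. ∎

### A.3 Subquadratic growth

We build the matching from finite pieces. Each piece must reproduce the effects in the infinite system and leave an invertible system behind.

**Lemma 11.** Let $J$ be invertible on a graph of subquadratic growth, let $X$ be a finite set of vertices, and let $\varepsilon>0$. There are finite sets $S\subseteq F$ and $T\subseteq V$ of equal size, with $X\subseteq S\cup T$, such that $J[S,T]$ and $K[T,S]$ are nonsingular and
$$\bigl|(J[S,T]^{-1})_{vf}-K_{vf}\bigr|<\varepsilon\qquad\text{for all }v\in X\cap V,\ f\in X\cap F .$$

**Proof.** Put $\kappa=\|J\|\|K\|$, and choose $\theta>0$ with $(e^\theta-1)\kappa\le\frac12$. We first show, by the argument of Combes and Thomas (1973), that
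$$|K_{vf}|\le2\|K\|\,e^{-\theta\,\mathrm{dist}(v,f)}. \tag{3}$$
Let $\rho=\min(\mathrm{dist}(\cdot,f),N)$. Conjugating $J$ by the diagonal matrix $e^{\theta\rho}$ changes it by at most $(e^\theta-1)\|J\|$ in norm. The inverse of the conjugate thus has norm at most $2\|K\|$, and its $(v,f)$ entry is $e^{\theta\rho(v)}K_{vf}$. Letting $N\to\infty$ gives (3).

Let $S$ be the set of equations within distance $L\ge1$ of $X$. Put $\partial S=V(S)\cap V(F\setminus S)$ and $b=|\partial S|$. The vertices of $\partial S$ have distance $L$ or $L+1$ from $X$. By subquadratic growth, $b/L\to0$ along a sequence of values $L\to\infty$.

Since $J[S,V(S)]\,K[V(S),S]=I$, the Cauchy–Binet formula gives
$$1=\sum_{T\subseteq V(S),\ |T|=|S|}\det J[S,T]\,\det K[T,S].$$
Suppose $T$ omits some $v\in V(S)\setminus\partial S$. Column $v$ of $J$ is then a nonzero vector supported on $S$ and annihilated by $K[T,S]$, so the corresponding term vanishes. At most $2^b$ terms remain. Choose $T$ whose term has modulus at least $2^{-b}$. Both submatrices are then nonsingular, $X\subseteq S\cup T$, and $D=V(S)\setminus T$ is contained in $\partial S$.

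We have $J[S,T]K[T,S]=I-J[S,D]K[D,S]$. The $D\times D$ matrix $W=I-K[D,S]J[S,D]$ has the same determinant, and its absolute row sums are at most $1+\kappa$. Cramer's rule gives $\|W^{-1}\|\le b(2+2\kappa)^b$. By the Woodbury identity,
$$J[S,T]^{-1}=K[T,S]+K[T,S]\,J[S,D]\,W^{-1}K[D,S].$$
By (3), for $f\in X$ the $(v,f)$ entry of the last term has modulus at most
$$2\kappa\|K\|\,b\,(2+2\kappa)^b\,e^{-\theta L}.$$
This tends to zero along the chosen sequence. ∎

**Lemma 12.** Let $J$ be invertible, and let $J[S,T]$ and $K[T,S]$ be finite and nonsingular. Then $J[S^c,T^c]$ is invertible. If $Z$ is autonomous for $J$, then $Z\setminus(S\cup T)$ is autonomous for $J[S^c,T^c]$. Moreover, no perfect matching of the subgraph on $S\cup T$ joins $Z$ to its complement.

**Proof.** Block multiplication shows that
$$J[S^c,T^c]^{-1}=K[T^c,S^c]-K[T^c,S]\,K[T,S]^{-1}K[T,S^c]. \tag{4}$$
A finite nonsingular matrix that respects $Z$ has at most as many rows in $Z$ as columns in $Z$. Both $J[S,T]$ and $K[T,S]$ respect $Z$, so $|S\cap Z|=|T\cap Z|$. Since $Z$ is closed, a perfect matching maps $S\cap Z$ into $T\cap Z$, and hence onto it.

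The same equality shows that $K[T,S]$ is block triangular with square diagonal blocks, so its inverse respects $Z$. Thus every factor in (4) respects $Z$, and (2) applies. ∎

**Proof of Theorem 6.** By Proposition 4 we may replace the system by $J=D\Phi(0)$. Enumerate the vertices. Starting from $Y_0=\emptyset$, we construct increasing finite sets $Y_n$, with increasing perfect matchings $M_n$ of the induced subgraphs, such that:

- (i) The restriction $J_n$ of $J$ to the complement of $Y_n$ is invertible.
- (ii) For every autonomous $Z$, the set $Z\setminus Y_n$ is autonomous for $J_n$, and $M_n$ does not join $Z$ to its complement.
- (iii) $Y_n$ contains the first $n$ vertices. If $v$ and $f$ are among these and $K_{vf}\neq0$, then $M_n$ gives a directed path from $f$ to $v$ inside $Y_n$.

Given $Y_n$, let $X$ consist of the vertices outside $Y_n$ that are adjacent to $Y_n$ or among the first $n+1$ vertices. Deleting vertices preserves subquadratic growth, so we may apply Lemma 11 to $J_n$, $X$ and a small $\varepsilon$. Put $Y_{n+1}=Y_n\cup S\cup T$. Since $J[S,T]$ is nonsingular, the subgraph on $S\cup T$ has a perfect matching, which we add to $M_n$. Lemma 12 gives (i) and (ii).

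For (iii), write $J$ in blocks corresponding to $Y_n$ and its complement:
$$J=\begin{pmatrix}A&B\\C&J_n\end{pmatrix},\qquad
K=\begin{pmatrix}\Sigma^{-1}&-\Sigma^{-1}BN\\-NC\Sigma^{-1}&N+NC\Sigma^{-1}BN\end{pmatrix}.$$
Here $N=J_n^{-1}$, and the finite matrix $\Sigma=A-BNC$ is invertible because $J$ is. The nonzero columns of $B$ and the nonzero rows of $C$ are indexed by $X$. So $\Sigma$, and the entries of $K$ indexed by $Y_n\cup X$, are continuous functions of the entries of $N$ indexed by $X$.

Let $J'$ be the restriction of $J$ to $Y_{n+1}$. The same formula inverts $J'$, with $J[S,T]^{-1}$ in place of $N$. For small $\varepsilon$, therefore, $J'$ is nonsingular, and $(J'^{-1})_{vf}\ne0$ whenever $v,f\in Y_n\cup X$ and $K_{vf}\ne0$.

The ancestors of $v$ inside $Y_{n+1}$ form a set that $J'$ respects and that has equally many equations and variables. So $J'^{-1}$ respects it too, and it contains $f$. This proves (iii).

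The union $M=\bigcup_nM_n$ is a perfect matching. By (ii), every autonomous set is ancestral. By (iii) and (2), every ancestral set is autonomous. ∎

### A.4 The counterexample

**Proof of Theorem 7.** Replace the unknown $y_\sigma$ by $\delta_\sigma=y_\sigma-i_\sigma$. This change of variables is bounded and has a bounded inverse. System (1) becomes equivalent to
$$
\delta_\sigma+\tfrac12\delta_{\sigma0}=u_{f_\sigma}+u_{g_\sigma},\qquad
z_\sigma=2\delta_{\sigma1}+u_{h_\sigma}-u_{g_\sigma},\qquad
x_\sigma=i_\sigma+\delta_\sigma-z_\sigma-u_{g_\sigma}.
$$
The first family has a unique bounded solution $\delta$, by contraction. The second then determines $z$. The third determines $x$ recursively from the empty word, and $x$ is bounded because it enters $i$ only with coefficient $\frac12$. So the system is well-posed. Moreover,
$$y_\emptyset=\delta_\emptyset=\sum_{j\ge0}\bigl(-\tfrac12\bigr)^j\bigl(u_{f_{0^j}}+u_{g_{0^j}}\bigr),$$
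which depends on $u_{f_\emptyset}$.

Suppose that $M$ is sound. Then there is a simple directed path from $f_\emptyset$ to $y_\emptyset$. Its edges alternate in and out of $M$, and its first and last edges are in $M$. So each of its vertices is matched to a neighbour on the path.

Let $\mathcal B_\sigma$ be the set of vertices whose index begins with $\sigma$. For $\sigma\ne\emptyset$, exactly two edges leave $\mathcal B_\sigma$, one at $f_\sigma$ and one at $y_\sigma$. Choose a longest $\sigma$ such that the path meets $\mathcal B_\sigma$. The path then runs between $f_\sigma$ and $y_\sigma$ through vertices with index $\sigma$. The only such route is
$$f_\sigma-x_\sigma-g_\sigma-y_\sigma .$$
Hence $g_\sigma$ is not matched to $z_\sigma$. The only other neighbour of $z_\sigma$ is $f_{\sigma0}$, so these two are matched. Also, $f_\sigma$ is not matched to $y_{\sigma0}$, which is off the path.

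It follows that $Z=\mathcal B_{\sigma0}\setminus\{f_{\sigma0}\}$ is ancestral, since it is closed and none of its variables is matched outside it. But its homogeneous equations have a nonzero bounded solution: put $x_\tau=y_\tau=2^{-j}$ for $\tau=\sigma01^j$, $j\ge0$, and set all other variables to zero. So $Z$ is not autonomous, a contradiction. The second sentence of the theorem follows from (2). ∎

### A.5 Translation-invariant systems

A translation-invariant matrix $J$ is invertible exactly when $\hat J(z)$ is square and nonsingular throughout $\mathbb T^d$. Indeed, an inverse is translation invariant with summable rows, so its symbol inverts $\hat J$. Conversely, $\hat J^{-1}$ is smooth and so has summable Fourier coefficients.

For an edge $e$ joining $f$ and $v$, define
$$R_e=J_e\,K_{(v,k_e),(f,0)}=\int_{\mathbb T^d}J_e\,z^{k_e}\,(\hat J(z)^{-1})_{vf},$$
where integrals use normalized Haar measure. These are the relative gains of Bristol (1966), and they may be negative. They sum to one at every vertex, because $JK=I$ and $KJ=I$. Their flux is the winding vector:
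$$\sum_eR_e\,(k_e)_j=\int_{\mathbb T^d}\mathrm{tr}\bigl(\hat J^{-1}z_j\partial_j\hat J\bigr)=\int_{\mathbb T^d}\frac{z_j\partial_jP}{P}=\nu_j. \tag{5}$$

The next lemma uses the standard circulation argument for cycles in periodic graphs (see Cohen and Megiddo, 1993).

**Lemma 13.** Let $\Gamma$ be a connected subgraph of $\mathcal B$ that is invariant under a subgroup $\Lambda\subseteq\mathbb Z^d$, with $\Gamma/\Lambda$ finite. Let $\mu$ and $\rho$ be real edge weightings of $\Gamma/\Lambda$ with vertex sums one and equal flux, and suppose that $\mu$ is strictly positive. Draw an arrow $v\to f$ on every edge of $\Gamma$, and also $f\to v$ if $\rho_e\ne0$. The resulting directed graph is strongly connected.

**Proof.** In the quotient, send flow $\mu_e+2|\rho_e|-\rho_e$ along $v\to f$, and flow $2|\rho_e|$ along $f\to v$. This flow is positive on every arrow, is conserved at every vertex, and has total displacement zero. The last two conditions are homogeneous linear equations with integer coefficients, so some positive integer flow also satisfies them.

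The quotient is connected, so there is an Euler tour that uses each arrow with this multiplicity. Its displacement is zero, so it lifts to a closed directed walk in $\Gamma$. This walk contains a translate of every edge. Thus the endpoints of every edge lie in one strongly connected component, and $\Gamma$ is connected. ∎

**Proof of Theorem 8.** By Proposition 4 we may work with $J=D\Phi(0)$. Closedness always refers to the full graph $\mathcal B$.

*Step 1: deletions preserve invertibility and the autonomous sets.* Suppose that at the start of a round, the matrix obtained from $J$ by setting deleted edges to zero is invertible. Then, for each component $H$, the determinant $P_H$ is defined and has no zero on the torus. Let $\Pi_H$ be the polytope of fractional perfect matchings of $H$ with flux $\nu_H$.

Consider integers $a_f,b_v$ and $\omega\in\mathbb Z^d$ such that
$$c_e:=a_f-b_v-\omega\cdot k_e\ge0$$
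for every edge $e$ of $H$, with endpoints $f$ and $v$. Put $m=\sum_fa_f-\sum_vb_v$. Replacing each $J_e$ by $s^{c_e}J_e$ gives the determinant
$$P_s(z)=s^mP_H(s^{-\omega_1}z_1,\dots,s^{-\omega_d}z_d).$$
For fixed $z\in\mathbb T^d$, this is a polynomial in $s$ with no zero on the unit circle. By the argument principle, it has exactly $m-\omega\cdot\nu_H$ zeros in the unit disc.

In particular, $m-\omega\cdot\nu_H\ge0$ for all such $a,b,\omega$. By Farkas' lemma, $\Pi_H$ is nonempty.

The total weight of the edges to be deleted has maximum zero over $\Pi_H$. Linear programming duality, after clearing denominators, therefore gives $a,b,\omega$ as above with $m=\omega\cdot\nu_H$ and $c_e>0$ on those edges. Every $\mu\in\Pi_H$ then has $\sum_ec_e\mu_e=0$, so $c_e=0$ on the retained edges.

For this choice, $P_s(z)\neq0$ whenever $|s|\le1$. Letting $s$ decrease from $1$ to $0$ removes the deleted edges along a path of invertible matrices. By induction and Proposition 4, the final matrix $J^*$ is invertible and has the same autonomous sets as $J$.

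*Step 2: the autonomous sets.* Call the components returned by the algorithm *blocks*. The matrix $J^*$ is block diagonal, so every closed union of blocks is autonomous.

Conversely, let $\Gamma$ be a block with stabilizer $\Lambda$, so that $\Gamma/\Lambda$ is one of the final components $H$. The last round deletes nothing, so averaging gives a strictly positive $\mu\in\Pi_H$. By (5), the relative gains $R$ of $J^*$ on $H$ have the same flux as $\mu$. Apply Lemma 13 with $\rho=R$.

An autonomous set that contains the head of an arrow in that lemma also contains its tail. For $v\to f$ this is closedness, and for $f\to v$ it follows from (2). So an autonomous set that meets $\Gamma$ contains it. The autonomous sets are therefore exactly the closed unions of blocks.

*Step 3: a matching with the right flux.* Fix $\Gamma$, $\Lambda$, $H$ and $\mu$ as in Step 2. Choose representatives in $\Gamma$ for the vertices of $H$, and identify $\Lambda$ with $\mathbb Z^r$, where $r\ge0$. Then $\Gamma$ is the lift of $H$ under new labels. Changing representatives shifts the fluxes of $\mu$ and $R$ equally, since they have the same vertex sums. By (5), the flux of $\mu$ is thus the winding vector $\nu$ of the new determinant $P$.

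Consider the finite quotient $\Gamma/n\Lambda$, with weight $J_ez^{k_e}$ on each copy of the edge $e$. Its weighted adjacency matrix, from equations to variables, is block circulant. Its determinant is therefore $\prod_\zeta P(\zeta z)$, where $\zeta$ ranges over the $r$-tuples of $n$-th roots of unity.

As in Purbhoo (2008), one monomial dominates this product. To see this, write $P(z)=z^\nu e^{h(z)}$ on the torus, with $h$ smooth and with Fourier coefficients $h_k$. Then, uniformly in $z$,
$$\sum_\zeta h(\zeta z)=n^r\sum_{k\in n\mathbb Z^r}h_kz^k=n^rh_0+o(1).$$
So the product equals $C_nz^{n^r\nu}(1+o(1))$ with $C_n\neq0$. For large $n$, its coefficient of $z^{n^r\nu}$ is nonzero.

Expanding the determinant now yields a perfect matching of $\Gamma/n\Lambda$ with flux $n^r\nu$. This is also the flux of $\mu$ on that quotient. Apply Lemma 13 with the subgroup $n\Lambda$ and with $\rho$ the indicator of the matching. It shows that the lifted matching makes $\Gamma$ strongly connected.

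Choose a subgroup $\Lambda'$ such that $\Lambda\oplus\Lambda'$ has finite index in $\mathbb Z^d$. Translating the matching by $\Lambda'$ and by finitely many coset representatives covers every block above $H$ exactly once. Doing this for each $H$ gives a perfect matching $M$ of $\mathcal B$ that is invariant under a finite-index subgroup. Its ancestral sets are the closed unions of blocks, so $M$ is exact by Step 2.

*Step 4: the clusters are the blocks.* Each block is strongly connected. Suppose that a closed directed walk in $\mathcal G(\mathcal B,M)$ uses a deleted edge, and consider the first round that deletes one of its edges. The walk lies above a single component $H$ of that round. With the numbers from Step 1, define
$$\pi(f,t)=a_f+\omega\cdot t,\qquad \pi(v,t)=b_v+\omega\cdot t .$$
An arrow $v\to f$ raises $\pi$ by $c_e\ge0$. An arrow $f\to v$ lies on a retained edge and leaves $\pi$ unchanged. At least one arrow of the walk has $c_e>0$, which is impossible for a closed walk. ∎

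**Proof of Corollary 9.** Fractional perfect matchings are convex combinations of perfect matchings, so Step 1 gives $k_-\le\nu\le k_+$.

If both inequalities are strict, mix a small multiple of a strictly positive fractional perfect matching with matchings of flux $k_-$ and $k_+$. This gives a strictly positive fractional perfect matching with flux $\nu$, so nothing is deleted.

If $\nu=k_+$, the first round retains the edges that lie in a perfect matching of greatest flux. Strict complementary slackness gives reals with $a_f-b_v\ge k_e$, with equality exactly on these edges. All fractional perfect matchings of a remaining component then have the same flux, so no further edge is deleted. The function $\pi$ of Step 4, with $\omega=1$, is the required time. It is constant on each block, so a block contains at most one translate of each vertex and is finite. The case $\nu=k_-$ is symmetric. ∎
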